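# A Kraft Inequality for Loss Functions in Distribution Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Haghtalab, Musco and Waggoner observed that a loss which reads only the probability of the observed outcome cannot be both strictly proper and estimable from samples. They recovered both properties by admitting only calibrated candidates. We determine what it costs to drop that restriction, measured by how many numbers the loss must read from the candidate.

On $N$ outcomes, exactly $\lceil N/2\rceil$ likelihood values are needed. If at outcome $x$ the loss may instead read the masses of $r_x$ disjoint events, a suitable loss exists exactly when Kraft's inequality $\sum_x 2^{-r_x}\le 1$ holds. The answer is then $\lceil\log_2 N\rceil$. Even with access to arbitrary expectations under the candidate, $0.72\log_2 N$ are needed. These bounds assume no smoothness or symmetry.

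At both exact thresholds we construct losses that are strongly proper, are sample proper, and concentrate with polylogarithmically many samples, for all candidates. We also show that their sample sizes for concentration are optimal.

## 1 Introduction

A model $\mathbf q$ of an unknown distribution $\mathbf p$ is usually judged by averaging a loss $\ell(\mathbf q,x)$ over samples $x\sim\mathbf p$. When the outcomes are sentences or images, their number $N$ is enormous, and the loss can inspect only a tiny part of $\mathbf q$. In the extreme case it is *local*, meaning that it reads $q_x$ alone.

Haghtalab, Musco and Waggoner [7] proposed three criteria for such a loss: strong properness, sample properness, and concentration. No local loss meets them all. For $N\ge3$, locality and strict properness force the log loss [3, 13], which does not concentrate. The solution in [7] is to assume that $\mathbf q$ is *calibrated*, that is, obtained by averaging $\mathbf p$ over the parts of a partition.

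Calibration is an assumption about the unknown target, and a trained model need not satisfy it. We ask how far locality must be relaxed before the guarantees of [7] can hold for every candidate.

**Motivating example.** Consider an autoregressive model on $\{0,1\}^n$. One pass over a string $x$ reveals $n$ next-bit probabilities. Adding up their quadratic losses gives a bounded, strictly proper loss [14]. It reads $n=\log_2N$ numbers, although $\mathbf q$ has $N-1$ degrees of freedom.

It is not evident that so many are needed. The uniqueness of the log loss says nothing about a loss that also reads a few values of the distribution function, or a few moments chosen with $x$ in mind. We show that all such designs fail.

**Queries and results.** We consider three increasingly general kinds of access. A *point query* returns one likelihood $q_y$. *Cell queries* return the masses of disjoint events. A *linear query* returns the expectation under $\mathbf q$ of any function. The queries are fixed once the outcome $x$ is known, and the answers may be processed in any way.

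**Main results** (Informal summary). *Suppose a strictly proper loss makes $r_x$ queries at outcome $x$ and concentrates with some finite number of samples.*

1. *With point queries, $\max_x r_x\ge\lceil N/2\rceil$.*
2. *With cell queries, $\sum_x2^{-r_x}\le1$. Equality forces the queries to be those of a binary autoregressive factorization.*
3. *With linear queries, $\sum_x\lambda^{-r_x}\le1$, where $\lambda=(3+\sqrt5)/2$.*
4. *The first two bounds are attained by losses that meet all three criteria of [7] without calibration.*

The classical exception for two outcomes, where many local proper losses exist, is the case $r_x\equiv1$ of the second statement. Table 1 gives the resulting sample sizes.

| Candidates | Queries per outcome | Samples for concentration |
|---|---|---|
| calibrated [7] | one point query | $\tilde O(n^2/\gamma^2)$ |
| all | fewer than $N/2$ point queries | impossible |
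| all | $N/2$ point queries | $\Theta(n^2/\gamma^2)$ |
| all | fewer than $0.72\,n$ linear queries | impossible |
| all | fewer than $n$ cell queries | impossible |
| all | $n$ cell queries | $\Theta(n^2\log^2n/\gamma^2)$ |
| all | $O(n^{1+\theta})$ cell queries, fixed $\theta>0$ | $\Theta(n^2/\gamma^2)$ |

*Table 1: Sample sizes for 1-strongly proper losses, with $N=2^n$, accuracy $\gamma\le1$ and failure probability $1/4$. Each upper bound comes from a loss that is also sample proper with $O(\epsilon^{-2})$ samples.*

### 1.1 Related work

The closest earlier work is by Dawid, Lauritzen and Parry [5], who study differentiable proper losses that read $\mathbf q$ on a neighborhood of $x$. Under a sparsity condition on the neighborhoods, they write such a loss as a multiple of the log loss plus a sum over the cliques of a graph. Their theorem concerns point queries only, and its condition can fail for neighborhoods far smaller than $N/2$. Our Lemma 2 is modeled on their expansion, which follows the Hammersley–Clifford theorem. We take the base point of the expansion at infinity, and this lets us handle arbitrary linear queries.

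Kanamori and Takenouchi [10] show that a connected neighborhood graph suffices for strict properness among distributions of full support. By Remark 1, our lower bounds apply in that setting as soon as one asks for boundedness and strong properness. Sharp strong-properness constants for the Tsallis losses appear in [2]. Frongillo, Kimpara and Waggoner [6] study losses that see only samples from $\mathbf q$. Property elicitation [12] counts statistics that are reported before the outcome is known, whereas ours may vary with it. We know of no earlier lower bound that grows with $N$ for cell or linear queries.

Two counting arguments are borrowed from combinatorics. The deletion step in Theorem 2 adapts the standard proof of Hansel's lemma on covering a complete graph by bipartite graphs [8]. Theorem 4 uses the Caro–Wei random-order argument [1].

Our construction sums next-token losses, as do Shao, Meng, Liu and Zhou [14]. They also smooth the label, which moves the minimizer. We smooth the prediction as well, which keeps the loss proper. Our contribution there is the analysis, which uses a stopped sum of Hellinger distances in the manner of [9].

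## 2 Preliminaries

Let $\mathcal X$ be a set of $N\ge2$ outcomes, let $\Delta$ be its probability simplex, and let $K=\mathbb R_{\ge0}^{\mathcal X}$. We write $\boldsymbol\delta^x$ for the point mass at $x$ and $\mathbf p(A)=\sum_{x\in A}p_x$.

A loss is a map $\ell:\Delta\times\mathcal X\to\mathbb R\cup\{+\infty\}$. Its expectation is $\ell(\mathbf q;\mathbf p)=\sum_xp_x\ell(\mathbf q,x)$. It is *proper* if $\ell(\mathbf q;\mathbf p)\ge\ell(\mathbf p;\mathbf p)$ always, and *strictly proper* if the inequality is strict for $\mathbf q\ne\mathbf p$. Let $\hat{\mathbf p}$ be the empirical distribution of $m$ independent samples from $\mathbf p$.

**Definition 1** (The criteria of [7], for all candidates). Each condition below is required for all $\mathbf p,\mathbf q\in\Delta$.

- $\ell$ is *$\beta$-strongly proper* if $\ell(\mathbf q;\mathbf p)-\ell(\mathbf p;\mathbf p)\ge\frac\beta2\|\mathbf p-\mathbf q\|_1^2$, where $\beta>0$.
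- $\ell$ is *sample proper* with $m=m(\epsilon,\delta)$ samples if $\|\mathbf p-\mathbf q\|_1\ge\epsilon$ implies $\Pr[\ell(\mathbf p;\hat{\mathbf p})<\ell(\mathbf q;\hat{\mathbf p})]\ge1-\delta$.
- $\ell$ *concentrates* with $m=m(\gamma,\delta)$ samples if $\ell(\mathbf q;\mathbf p)$ is finite and $\Pr[|\ell(\mathbf q;\hat{\mathbf p})-\ell(\mathbf q;\mathbf p)|\ge\gamma]\le\delta$.

Bounded losses concentrate by Hoeffding's inequality. For proper losses the converse holds too.

**Lemma 1.** *If a proper loss concentrates with $m=m(\gamma,1/4)$ samples, then for all $\mathbf q$ and $x$,*
$$0\le\ell(\mathbf q,x)-\ell(\boldsymbol\delta^x,x)\le12\gamma\sqrt m .$$

*Proof.* Let $\mathbf p$ be uniform on two points $x,y$. The estimation error is $(\ell(\mathbf q,x)-\ell(\mathbf q,y))Z/(2m)$, where $Z$ is a sum of $m$ independent signs. Since $\mathbb EZ^2=m$ and $\mathbb EZ^4\le3m^2$, the Paley–Zygmund inequality gives $\Pr[|Z|\ge\sqrt m/3]\ge64/243>1/4$. Hence $|\ell(\mathbf q,x)-\ell(\mathbf q,y)|\le D:=6\gamma\sqrt m$ for all $\mathbf q,x,y$. Together with properness, this gives
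$$\ell(\boldsymbol\delta^x,x)\le\ell(\mathbf q,x)\le\ell(\mathbf q;\mathbf q)+D\le\ell(\boldsymbol\delta^x;\mathbf q)+D\le\ell(\boldsymbol\delta^x,x)+2D.\qquad\square$$

We therefore state our query bounds for bounded strictly proper losses. The *entropy* of a bounded proper loss is
$$H(\mathbf p)=\inf_{\mathbf q\in\Delta}\sum_xp_x\ell(\mathbf q,x),\qquad\mathbf p\in K.$$
It is concave, Lipschitz and *homogeneous*, meaning that $H(c\mathbf p)=cH(\mathbf p)$ for $c\ge0$. For $\mathbf p\ne0$ the infimum is attained at $\mathbf p/\|\mathbf p\|_1$.

If $\ell$ is strictly proper, then $H$ is strictly concave on $\Delta$. Indeed, the midpoint $\mathbf m$ of distinct $\mathbf p,\mathbf q$ satisfies
$$H(\mathbf m)=\tfrac12\ell(\mathbf m;\mathbf p)+\tfrac12\ell(\mathbf m;\mathbf q)>\tfrac12H(\mathbf p)+\tfrac12H(\mathbf q).\tag{1}$$
For a $\beta$-strongly proper loss, the gap in (1) is at least $\frac\beta8\|\mathbf p-\mathbf q\|_1^2$.

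## 3 Three Relaxations of Locality

All three kinds of access are instances of one definition.

**Definition 2** (View). A *view* $V$ assigns to each outcome $x$ a subspace $V_x\subseteq\mathbb R^{\mathcal X}$ that contains the all-ones vector $\mathbf 1$. A loss is *$V$-local* if $\ell(\mathbf q,x)=\ell(\mathbf q',x)$ whenever $\mathbf q-\mathbf q'\perp V_x$. The number of queries at $x$ is $r_x=\dim V_x-1$.

We subtract one because the total mass of $\mathbf q$ is known in advance.

### 3.1 Point Queries

In a *point view*, $V_x$ is spanned by $\mathbf 1$ and the vectors $\boldsymbol\delta^y$ for $y$ in a proper subset $Q_x\subset\mathcal X$. Thus $r_x=|Q_x|$. This describes a model given by its likelihood function. Local losses have $Q_x=\{x\}$.

### 3.2 Cell Queries

In a *cell view*, $V_x$ consists of the functions that are constant on the cells of a partition $\Pi_x$ of $\mathcal X$. Thus $r_x=|\Pi_x|-1$. Point views are cell views. Reading $r$ prefix probabilities, or $r$ values of a distribution function, also takes at most $r$ cell queries.

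**Example 1** (Trees). A *tree* on $\mathcal X$ has subsets of $\mathcal X$ as nodes. The root is $\mathcal X$, the leaves are the singletons, and every internal node is partitioned by its two or more children. In the *view of the tree*, $\Pi_x$ consists of $\{x\}$ and the siblings of the nodes that contain $x$. For a tree of prefixes, this is the information in the next-token distributions along $x$. In a binary tree, $r_x$ is the depth of $x$.

### 3.3 Linear Queries

A general view places no further condition on $V_x$. It covers probabilities of overlapping events, moments, Fourier coefficients, and kernel averages centered at $x$.

## 4 Main Results

We first characterize the views that admit a bounded strictly proper loss. This reduces the lower bounds to counting problems, which we solve in Sections 4.2 and 4.3. Section 4.4 gives the matching losses.

### 4.1 Which Views Admit a Loss

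For $S\subseteq\mathcal X$, define the space of statistics *shared on $S$* by
$$W_S=\{\xi\in\mathbb R^{\mathcal X}:\ \xi_z=0\text{ for all }z\notin S,\quad\xi\in V_z\text{ for all }z\in S\}.$$
A shared statistic is visible at every outcome that contributes to it. Let $P_S$ be the orthogonal projection onto $W_S$. We say that $S$ *separates* $\mathbf p$ and $\mathbf q$ if $P_S\mathbf p$ and $P_S\mathbf q$ are linearly independent.

**Theorem 1** (Characterization). *A bounded strictly proper $V$-local loss exists if and only if every two distinct distributions in $\Delta$ are separated by some set.*

The key is that a bounded proper loss can make use of shared statistics only.

**Lemma 2** (Decomposition). *The entropy of a bounded proper $V$-local loss equals a linear function plus $\sum_{S\subseteq\mathcal X}\phi_S$, where each $\phi_S:K\to\mathbb R$ is homogeneous and $\phi_S(\mathbf p)$ depends only on $P_S\mathbf p$.*

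*Proof.* Let $\mathcal F$ be the vector space of functions $F:K\to\mathbb R$ with the following two properties.

- (a) $F$ is a difference of two concave, homogeneous, Lipschitz functions.
- (b) For all $x$, all $t\ge0$, and all $\mathbf p,\mathbf p'\in K$ with $\mathbf p-\mathbf p'\perp V_x$,
$$F(\mathbf p+t\boldsymbol\delta^x)-F(\mathbf p)=F(\mathbf p'+t\boldsymbol\delta^x)-F(\mathbf p').$$

*The entropy belongs to $\mathcal F$.* Only (b) needs proof. The function $s\mapsto H(\mathbf p+s\boldsymbol\delta^x)$ is concave and Lipschitz. At each $s>0$ it has the supergradient
$$\ell\Big(\frac{\mathbf p+s\boldsymbol\delta^x}{\|\mathbf p\|_1+s},\,x\Big).$$
Since $\mathbf 1\in V_x$, we have $\|\mathbf p\|_1=\|\mathbf p'\|_1$. So $V$-locality makes this supergradient the same for $\mathbf p$ and $\mathbf p'$. Integrating over $[0,t]$ gives (b).

*Sending one coordinate to infinity.* For $z\in\mathcal X$ define
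$$L_zF(\mathbf p)=\lim_{t\to\infty}\big[F(\mathbf p+t\boldsymbol\delta^z)-tF(\boldsymbol\delta^z)\big].$$
Suppose first that $F$ is concave, homogeneous and Lipschitz. Then $F$ is superadditive, so the bracket is nondecreasing in $t$. The bracket is also bounded, because $tF(\boldsymbol\delta^z)=F(t\boldsymbol\delta^z)$ and $F$ is Lipschitz. Hence the limit exists, and it is again concave, homogeneous and Lipschitz.

By linearity, $L_z$ is defined on $\mathcal F$ and preserves (a). It preserves (b) as well, since translating $\mathbf p$ and $\mathbf p'$ by the same vector leaves their difference unchanged. Thus $L_z$ maps $\mathcal F$ to itself.

*Affine directions.* Let $\operatorname{Aff}(F)$ be the set of $\zeta\in\mathbb R^{\mathcal X}$ for which there is a number $c(\zeta)$ such that
$$F(\mathbf p+s\zeta)=F(\mathbf p)+s\,c(\zeta)\quad\text{whenever }\mathbf p,\ \mathbf p+s\zeta\in K.$$
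This set is a subspace, and $c$ is linear on it. To check closure under sums, note that the identity for $\zeta+\zeta'$ holds for interior $\mathbf p$ and small $s$. It therefore holds along every interior segment, and on all of $K$ by continuity.

The definition of $L_z$ shows that $\operatorname{Aff}(L_zF)$ contains both $\operatorname{Aff}(F)$ and $\boldsymbol\delta^z$. Property (b) shows that $F-L_zF$ is invariant under translations in $V_z^\perp$. Consequently,
$$\operatorname{Aff}(L_zF)\supseteq\operatorname{Aff}(F)+\mathbb R\boldsymbol\delta^z,\qquad\operatorname{Aff}(F-L_zF)\supseteq\operatorname{Aff}(F)+V_z^\perp.\tag{2}$$

*The expansion.* Start from $H$. For each $z$ in turn, replace every current summand $F$ by the two summands $L_zF$ and $F-L_zF$. Let $F_S$ be the final summand obtained by making the second choice exactly for $z\in S$. By (2),
$$\operatorname{Aff}(F_S)\supseteq\sum_{z\notin S}\mathbb R\boldsymbol\delta^z+\sum_{z\in S}V_z^\perp=W_S^\perp.$$
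Subtract from $F_S$ a linear function that agrees with $c$ on $W_S^\perp$. The result is the required $\phi_S$. $\square$

For the log loss, the limit defining $L_zH$ diverges. This is why that loss escapes the bounds below.

*Proof of Theorem 1.* Suppose a bounded strictly proper $V$-local loss exists, but no set separates some pair $\mathbf p\ne\mathbf q$. Let $\mathbf p_t=(1-t)\mathbf p+t\mathbf q$. For each $S$ we can write $P_S\mathbf p_t=\alpha_S(t)\,\xi_S$, with $\xi_S$ fixed and $\alpha_S$ affine.

Choose an open subinterval of $[0,1]$ on which every $\alpha_S$ has constant sign, possibly zero. By homogeneity, $\phi_S(\mathbf p_t)$ is a constant multiple of $\alpha_S(t)$ there. So $H(\mathbf p_t)$ is affine on this subinterval, contradicting (1).

For the converse, add up spherical losses:
$$\ell(\mathbf q,x)=-\sum_{S:\,P_S\mathbf q\ne0}\frac{(P_S\mathbf q)_x}{\|P_S\mathbf q\|_2}.$$
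This loss is bounded. Only sets $S\ni x$ contribute, and for these $W_S\subseteq V_x$, so the loss is $V$-local. By Cauchy–Schwarz, the term for $S$ has expectation at least $-\|P_S\mathbf p\|_2$ under $\mathbf p$. Equality holds when $\mathbf q=\mathbf p$, and the inequality is strict when $S$ separates $\mathbf p$ and $\mathbf q$. $\square$

**Remark 1** (Full support). Separation is still necessary if the loss is defined only for distributions of full support, provided it is bounded and strongly proper among them. Define $H$ by an infimum over such distributions. Property (b) then holds for positive $\mathbf p,\mathbf p'$, and it extends to $K$ by adding $\tau\mathbf 1$ to both and letting $\tau\to0$. The quantitative form of (1) also extends by continuity. The rest of the proof is unchanged, so the lower bounds of Theorems 2–4 apply to these losses too.

### 4.2 Cell Queries and Point Queries

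**Theorem 2** (Kraft inequality). *If a cell view admits a bounded strictly proper loss, then*
$$\sum_{x\in\mathcal X}2^{-r_x}\le1,$$
*with equality if and only if it is the view of a binary tree. Conversely, for any nonnegative integers $r_x$ satisfying this inequality, some bounded strictly proper loss makes at most $r_x$ cell queries at each $x$.*

By the source coding bound [4], the expected number of cell queries under any target is therefore at least the target's Shannon entropy in bits.

**Theorem 3** (Point queries). *The least $r$ for which some bounded strictly proper loss makes at most $r$ point queries at every outcome is $\lceil N/2\rceil$.*

Both proofs rest on a combinatorial form of separation. For $U\subseteq\mathcal X$, let $\Pi_z^U$ be the partition that $\Pi_z$ induces on $U$. A *split in $U$* is a pair $(A,B)$ of disjoint nonempty subsets of $U$ such that, for every $z\in A\cup B$, both $A$ and $B$ are unions of cells of $\Pi^U_z$. A split need not cover $U$.

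**Lemma 3.** *Suppose a cell view admits a bounded strictly proper loss. For every $U$ and all distinct $x,y\in U$, there is a split $(A,B)$ in $U$ with $x\in A$ and $y\in B$.*

*Proof.* By Theorem 1, some $S$ separates $\boldsymbol\delta^x$ and $\boldsymbol\delta^y$. Equivalently, the map $\xi\mapsto(\xi_x,\xi_y)$ sends $W_S$ onto $\mathbb R^2$. Choose $\xi\in W_S$ with $\xi_x=1$ and $\xi_y=2$. Let $A$ and $B$ be the subsets of $U$ on which $\xi$ equals $1$ and $2$, respectively. Every $z\in A\cup B$ lies in $S$, so $\xi$ is constant on the cells of $\Pi_z$. $\square$

*Proof of Theorem 2.* For nonempty $U$, put
$$r_z(U)=|\Pi_z^U|-1,\qquad\kappa(U)=\sum_{z\in U}2^{-r_z(U)}.$$
We show that $\kappa(U)\le1$ by induction on $|U|$. Singletons have $\kappa=1$. For larger $U$, Lemma 3 provides a split $(A,B)$, and we claim that
$$2\kappa(U)\le\kappa(U\setminus A)+\kappa(U\setminus B).\tag{3}$$

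Compare the two sides one outcome at a time. An outcome $z\in A$ appears once on the right, in $U\setminus B$. Deleting $B$ removes at least one entire cell of $\Pi_z^U$, so the term of $z$ at least doubles. Outcomes in $B$ are symmetric. Every other outcome appears twice on the right, and deletion cannot decrease its term. This proves (3) and completes the induction. The equality case is treated in Appendix A.

For the converse, Kraft's theorem [4, 11] gives a binary prefix code with lengths $r_x$. Contracting nodes with one child yields a binary tree in which $x$ has depth at most $r_x$. Theorem 5 supplies a loss for the view of this tree. $\square$

*Proof of Theorem 3.* Suppose $|Q_x|<N/2$ for every $x$. Then the unqueried cell $\mathcal X\setminus Q_x$ has more than $N/2$ elements, and so at least two. By Lemma 3, $\{x\}$ is a cell of $\Pi_x$. Hence $x\in Q_x$.

Take distinct $x,y$ and a split $(A,B)$ in $\mathcal X$ with $x\in A$ and $y\in B$. If $y\notin Q_x$ and $x\notin Q_y$, then $B\supseteq\mathcal X\setminus Q_x$ and $A\supseteq\mathcal X\setminus Q_y$. This is impossible, as $A$ and $B$ are disjoint. So in every pair of outcomes, one queries the other. It follows that $\sum_x|Q_x|\ge N+\binom N2>N^2/2$, a contradiction.

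For the upper bound, divide $\mathcal X$ into halves of sizes $\lceil N/2\rceil$ and $\lfloor N/2\rfloor$, and divide each half into singletons. Querying every point in the half that contains $x$ determines the view of this tree at $x$. Now apply Theorem 5. $\square$

### 4.3 Linear Queries

Lemma 3 has no direct analogue for linear queries. A single function with $N$ distinct values, read at every outcome, already separates all pairs of point masses. To obtain a logarithmic bound, we use distributions with supports of many different sizes.

**Theorem 4** (Linear queries). *If a view admits a bounded strictly proper loss, then*
$$\sum_{x\in\mathcal X}\lambda^{-r_x}\le1,\qquad\lambda=\frac{3+\sqrt5}2.$$
*In particular, $\max_xr_x\ge\log_\lambda N>0.72\log_2N$.*

*Proof.* Let $\mathcal S$ consist of the sets $S$ such that $\dim W_S\ge2$ and the supports of the vectors in $W_S$ cover $S$. Any two distinct distributions are separated by a member of $\mathcal S$. Indeed, replacing a separating set $S$ by the union of those supports can only enlarge $W_S$.

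Fix a distribution $\mathbf w$ of full support, and put $R=\sum_xw_xr_x$. For $s\in[0,1)$, call $S\in\mathcal S$ *light* if $\mathbf w(S)\le s$ and *heavy* otherwise. Define
$$D(s)=\dim\Big(\mathbb R\mathbf 1+\sum_{S\text{ heavy}}W_S\Big),\qquad B_x(s)=\{x\}\cup\bigcup_{S\text{ light},\ S\ni x}S.$$

*Step 1: heavy sets are expensive.* Build a list of independent vectors, starting with $\mathbf 1$, which we label by $\mathcal X$. Go through $\mathcal S$ in order of decreasing weight. At $S$, append vectors from $W_S$, labeled by $S$, until the span contains $W_S$.

Then $D(s)$ counts the vectors whose labels have weight greater than $s$. The vectors whose labels contain $x$ all lie in $V_x$, so there are at most $r_x+1$ of them. Summing the weights of all labels gives
$$\int_0^1D(s)\,ds\le\sum_xw_x(r_x+1)=R+1.\tag{4}$$

*Step 2: heavy sets must separate what light sets do not.* Suppose $I\subseteq\mathcal X$ meets every light set in at most one point. We claim that $|I|\le D(s)$.

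Otherwise, some nonzero $\zeta$ supported on $I$ is orthogonal to $\mathbf 1$ and to every heavy $W_S$. Let $\mathbf p$ be uniform on $I$, and let $\mathbf q=\mathbf p+\tau\zeta\in\Delta$ for a small $\tau>0$. For heavy $S$ we have $P_S\mathbf p=P_S\mathbf q$. For light $S$, both projections are multiples of a single vector $P_S\boldsymbol\delta^x$. So nothing separates $\mathbf p$ and $\mathbf q$, a contradiction.

Now give the outcomes independent exponential clocks with rates $w_x$. Let $I$ consist of those $x$ whose clock rings first within $B_x(s)$. This set meets each light set at most once. Taking its expected size gives
$$D(s)\ge\sum_x\frac{w_x}{\mathbf w(B_x(s))}.\tag{5}$$

*Step 3: each $B_x(s)$ grows in few jumps.* Fix $x$. List the members of $\mathcal S$ that contain $x$ in order of increasing weight, and keep only those that enlarge the union so far. Call them $S_1,\dots,S_k$.

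The space $W_{S_1}$ has dimension at least two. Each later $W_{S_i}$ contains a vector that is nonzero at a new coordinate. All these spaces lie in $V_x$, so $k\le r_x$.

Put $\nu_0=w_x$ and $\nu_i=\mathbf w(S_1\cup\dots\cup S_i)$. A set that separates $\boldsymbol\delta^x$ from $\boldsymbol\delta^y$ contains both $x$ and $y$, so $k\ge1$ and $\nu_k=1$. Since $\mathbf w(S_i)\ge\nu_i-\nu_{i-1}$,
$$\int_0^1\frac{ds}{\mathbf w(B_x(s))}=1+\sum_{i=1}^k\mathbf w(S_i)\Big(\frac1{\nu_{i-1}}-\frac1{\nu_i}\Big)\ge1+\sum_{i=1}^kg(t_{x,i}),\tag{6}$$
where $t_{x,i}=\ln(\nu_i/\nu_{i-1})$ and $g(t)=e^t+e^{-t}-2$. Set $t_{x,i}=0$ for $k<i\le r_x$. Then $\sum_it_{x,i}=\ln(1/w_x)$.

*Step 4: combining the bounds.* By (4), (5), (6) and Jensen's inequality,
$$R\ \ge\ \sum_xw_x\sum_{i=1}^{r_x}g(t_{x,i})\ \ge\ R\cdot g\Big(\frac1R\sum_xw_x\ln\frac1{w_x}\Big).$$
The function $g$ is increasing on $[0,\infty)$, and $g(\ln\lambda)=1$. Hence $\sum_xw_x\ln(1/w_x)\le R\ln\lambda$.

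Finally, take $w_x=\lambda^{-r_x}/Z$ with $Z=\sum_x\lambda^{-r_x}$. The left side becomes $R\ln\lambda+\ln Z$, so $Z\le1$. $\square$

### 4.4 Meeting All Three Criteria

Fix a tree of depth at most $d$ in which each internal node $v$ has $k_v\le b$ children. Let $\mathbf q^v$ be the conditional distribution of $\mathbf q$ on the children of $v$, taken to be uniform if $\mathbf q(v)=0$. Put
$$\eta=\frac1{2d},\qquad\tilde q^v_j=(1-\eta)q^v_j+\frac\eta{k_v}.$$
Write $v(x)$ for the child of $v$ that contains $x$. The *tree loss* is the following sum over internal nodes:
$$\ell(\mathbf q,x)=\sum_{v\ni x}\Big[(1-\eta)\ln\frac1{\tilde q^v_{v(x)}}+\frac\eta{k_v}\sum_j\ln\frac1{\tilde q^v_j}\Big].$$
It is local for the view of the tree, so it makes at most $d(b-1)$ cell queries.

**Theorem 5** (Tree loss). *The tree loss takes values in $[0,d\ln(2bd)]$. For all candidates, it is $\frac1{512}$-strongly proper, it is sample proper with $\lceil4096\,\epsilon^{-2}\ln(1/\delta)\rceil$ samples, and it concentrates with $\lceil d^2\ln^2(2bd)\ln(2/\delta)/(2\gamma^2)\rceil$ samples.*

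**Theorem 6** (Optimality of concentration). *Suppose a $\beta$-strongly proper loss concentrates with $m=m(\gamma,1/4)$ samples. Then*
$$m\ge\Big(\frac{\beta\lfloor\log_2N\rfloor}{24\gamma}\Big)^2.$$
*If $N=2^n$ and the loss makes at most $n$ cell queries at every outcome, then*
$$m\ge\Big(\frac{\beta\,n\lfloor\log_2n\rfloor}{24\gamma}\Big)^2.$$

The first bound of Theorem 6 reflects the familiar fact that an $\ell_1$-strongly concave function on the simplex has range $\Omega(\log N)$. The extra factor in the second bound comes from the equality case of Theorem 2. Both bounds are proved in Appendix C.

Theorem 5 follows from one exponential inequality, which we prove in Appendix B. Its constant does not depend on the tree.

**Lemma 4.** *For the tree loss, let $Y=\ell(\mathbf q,X)-\ell(\mathbf p,X)$ with $X\sim\mathbf p$. Then*
$$\mathbb E\,e^{-Y/4}\le\exp\big(-\|\mathbf p-\mathbf q\|_1^2/4096\big).$$

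*Proof of Theorem 5.* Every $\tilde q_j^v$ lies in $[1/(2bd),1]$. This gives the range, and Hoeffding's inequality then gives concentration. By Jensen's inequality and Lemma 4,
$$\mathbb EY\ge-4\ln\mathbb Ee^{-Y/4}\ge\|\mathbf p-\mathbf q\|_1^2/1024,$$
which is strong properness. If $\|\mathbf p-\mathbf q\|_1\ge\epsilon$, then Markov's inequality for $m$ independent copies of $Y$ gives $\Pr[\sum_iY_i\le0]\le e^{-m\epsilon^2/4096}$. $\square$

### 4.5 Application of the Main Results to Sequence Models

We now derive Table 1 for $\mathcal X=\{0,1\}^n$. The impossible rows follow from Lemma 1 and Theorems 2–4. The lower bounds on sample size are those of Theorem 6. For the upper bounds, multiply the tree loss by $512$ and choose the tree as follows.

- Reading one bit at a time gives $d=n$ and $b=2$. This uses $n$ cell queries and has range $O(n\log n)$.
- Reading blocks of $\lceil\theta\log_2n\rceil$ bits gives $d=O(n/\log n)$ and $b=O(n^\theta)$. This uses $O(n^{1+\theta})$ cell queries and has range $O(n)$.
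- The two-level tree from Theorem 3 uses $N/2$ point queries and has range $O(n)$.

## 5 Discussion

For a model accessed through its likelihood function, the calibration assumption of [7] reduces the number of evaluations per sample from $\lceil N/2\rceil$ to one. For an autoregressive model, the assumption can be removed, and a binary factorization uses the fewest cell queries possible.

Our bounds, like the impossibility result in [7], concern exact properness and deterministic losses. Both conditions matter. The log loss capped at $\ln(N/\tau)$ is local and bounded, and it violates properness by at most $\tau$. The randomized loss $Nq_y^2-2q_x$, with $y$ uniform, is strictly proper in expectation and reads two likelihoods.

Three questions remain open. We do not know whether $\lambda$ can be replaced by $2$ in Theorem 4. We have not treated queries that depend on earlier answers. Finally, we do not know the best sample size for concentration when the number of cell queries exceeds $n$ but is $n^{1+o(1)}$.

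## References

[1] N. Alon and J. Spencer. *The Probabilistic Method*. Wiley, 4th edition, 2016.

[2] G. Beretta, T. Cesari and R. Colomboni. Generalized Pinsker inequality for Bregman divergences of negative Tsallis entropies. arXiv:2602.05744, 2026.

[3] J. M. Bernardo. Expected information as expected utility. *Annals of Statistics* 7, 1979.

[4] T. Cover and J. Thomas. *Elements of Information Theory*, Chapter 5. Wiley, 2nd edition, 2006.

[5] A. P. Dawid, S. Lauritzen and M. Parry. Proper local scoring rules on discrete sample spaces. *Annals of Statistics* 40(1):593–608, 2012.

[6] R. Frongillo, D. Kimpara and B. Waggoner. Proper losses for discrete generative models. arXiv:2211.03761, 2022.

[7] N. Haghtalab, C. Musco and B. Waggoner. Toward a characterization of loss functions for distribution learning. arXiv:1906.02652, 2019.

[8] G. Hansel. Nombre minimal de contacts de fermeture nécessaires pour réaliser une fonction booléenne symétrique de $n$ variables. *C. R. Acad. Sci. Paris* 258, 1964.

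[9] Yu. Kabanov, R. Liptser and A. Shiryaev. On the variation distance for probability measures defined on a filtered space. *Probability Theory and Related Fields* 71, 1986.

[10] T. Kanamori and T. Takenouchi. Graph-based composite local Bregman divergences on discrete sample spaces. arXiv:1604.06568, 2016.

[11] L. G. Kraft. *A Device for Quantizing, Grouping, and Coding Amplitude-Modulated Pulses*. Master's thesis, MIT, 1949.

[12] N. Lambert, D. Pennock and Y. Shoham. Eliciting properties of probability distributions. *ACM Conference on Electronic Commerce*, 2008.

[13] J. McCarthy. Measures of the value of information. *Proceedings of the National Academy of Sciences* 42, 1956.

[14] C. Shao, F. Meng, Y. Liu and J. Zhou. Language generation with strictly proper scoring rules. *ICML*, 2024. arXiv:2405.18906.

## Appendix A. Additional Proofs for Cell Queries

### A.1 Equality in Theorem 2

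The view of a binary tree gives equality, since the leaf depths of such a tree satisfy $\sum_x2^{-r_x}=1$.

For the converse, let $U$ satisfy $\kappa(U)=1$ and $|U|\ge2$. Since $\kappa\le1$ on all sets, every split $(A,B)$ in $U$ has $\kappa(U\setminus A)=\kappa(U\setminus B)=1$ and gives equality in (3). We proved (3) term by term, so equality has two consequences.

- (E1) $B$ is a single cell of $\Pi^U_z$ for every $z\in A$, and $A$ is a single cell of $\Pi_z^U$ for every $z\in B$.
- (E2) If $z\in U\setminus(A\cup B)$, then no cell of $\Pi_z^U$ is contained in $A$.

Write $C_z(x)$ for the cell of $\Pi_z^U$ that contains $x$. By Lemma 3 and (E1), the pair $(C_z(x),C_x(z))$ is a split whenever $x\ne z$.

Choose a split $(A,B)$ with $|A\cup B|$ as large as possible. We claim that it covers $U$. Suppose not, and fix $x\in A$. Among all $z\in U\setminus(A\cup B)$, choose one for which $A'=C_z(x)$ is smallest. By (E2), there is some $y\in A'\setminus A$.

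The set $A'$ is one side of a split and contains $x$ and $y$. It is therefore a union of cells of $\Pi_x^U$, and also a union of cells of $\Pi_y^U$. So it contains the disjoint nonempty sets $C_y(x)$ and $C_x(y)$. There are two cases.

- If $y\notin B$, then $y\notin A\cup B$ and $C_y(x)\subsetneq A'$. This contradicts the choice of $z$.
- If $y\in B$, then $C_y(x)=A$ and $C_x(y)=B$ by (E1). The split $(A',C_x(z))$ then covers $A\cup B\cup\{z\}$, which contradicts the choice of $(A,B)$.

Thus $U=A\cup B$ and $\kappa(A)=\kappa(B)=1$. By (E1), we have $\Pi_x^U=\Pi_x^A\cup\{B\}$ for $x\in A$, and symmetrically for $x\in B$. Starting from $U=\mathcal X$ and recursing on $A$ and $B$ produces a binary tree whose view is the given one. $\square$

## Appendix B. Additional Proofs for the Tree Loss

### B.1 Proof of Lemma 4

Generate $X$ by walking down from the root with transition probabilities $\mathbf p^v$. For internal nodes $v$, define
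$$h_v=1-\sum_j\sqrt{\tilde p_j^v\tilde q_j^v},\qquad\Gamma=\sum_{v\ni X}h_v,\qquad a=\mathbb E\min(\Gamma,1).$$
We show that $\mathbb Ee^{-Y/4}\le e^{-a/4}$ and that $\|\mathbf p-\mathbf q\|_1\le32\sqrt a$. Together these prove the lemma.

*The exponential moment.* Suppose the walk steps from $v$ to the child $J$. The contribution $Y_v$ of this step to $Y$ is a weighted average of the numbers $\ln(\tilde p_j^v/\tilde q_j^v)$, with weights $(1-\eta)\mathbf 1[j=J]+\eta/k_v$. Given that the walk is at $v$, the weight of $j$ has expectation $\tilde p_j^v$. By convexity of the exponential,
$$\mathbb E\big[e^{-Y_v/2}\mid v\big]\le\sum_j\tilde p_j^v\sqrt{\tilde q_j^v/\tilde p_j^v}=1-h_v\le e^{-h_v}.$$
Multiplying along the walk gives $\mathbb Ee^{\Gamma-Y/2}\le1$. Now use Cauchy–Schwarz and the inequality $e^{-\Gamma}\le1-\frac12\min(\Gamma,1)$:
$$\mathbb Ee^{-Y/4}\le\big(\mathbb Ee^{\Gamma-Y/2}\big)^{1/2}\big(\mathbb Ee^{-\Gamma}\big)^{1/2}\le e^{-a/4}.$$

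*One step of the walk.* Choose an event $E$ with $\mathbf p(E)-\mathbf q(E)=\frac12\|\mathbf p-\mathbf q\|_1$. Let $G(v)\in[0,1]$ be the probability that a walk started at $v$, using the transitions of $\mathbf q$, ends in $E$. Thus $G(\mathcal X)=\mathbf q(E)$, and on the leaves $G$ is the indicator of $E$.

For an internal node $v$ with children $j$, put
$$\bar G(v)=\sum_jp_j^vG(j),\qquad\mu_v=\bar G(v)-G(v),\qquad f_j=G(j)-\bar G(v),\qquad\sigma_v^2=\sum_jp_j^vf_j^2.$$
Then $|f_j|\le1$ and $(1-\eta)\mu_v=\sum_j(\tilde p_j^v-\tilde q_j^v)f_j$. With $e_j=\sqrt{\tilde q_j^v}-\sqrt{\tilde p_j^v}$, we have
$$\tilde q_j^v-\tilde p_j^v=2e_j\sqrt{\tilde p_j^v}+e_j^2,\qquad\sum_je_j^2=2h_v,\qquad\sum_j\tilde p_j^vf_j^2\le\sigma_v^2+\eta.$$
Since $\eta\le1/2$, Cauchy–Schwarz gives
$$|\mu_v|\le4\sqrt{2h_v(\sigma_v^2+\eta)}+4h_v.\tag{7}$$

*Stopping and summing.* Stop the $\mathbf p$-walk when it reaches a leaf, or an internal node $v$ at which the sum of $h$ over $v$ and its ancestors exceeds one. The second case has probability $\Pr[\Gamma>1]\le a$.

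Let $\sum'$ denote a sum over the nodes from which a step is taken before stopping, and put $M=\mathbb E\sum'|\mu_v|$. We have $\mathbb E\sum'h_v\le a$ and $\sum'\eta\le1/2$.

A step from $v$ changes $G^2$ in expectation by $\sigma_v^2+\bar G(v)^2-G(v)^2\ge\sigma_v^2-2|\mu_v|$. The total change in $G^2$ is at most one, so $\mathbb E\sum'\sigma_v^2\le1+2M$. Summing (7) and applying Cauchy–Schwarz,
$$M\le4\sqrt{a(3+4M)}+4a.$$
Dividing by $\max(1,M)$ gives $\min(M,1)\le4\sqrt{7a}+4a$.

The expected change in $G$ over the whole walk is $\mathbf p(E)-\mathbf q(E)\le1$. The steps before stopping contribute at most $M$, and the remaining steps contribute at most $a$. Since $a\le1$,
$$\tfrac12\|\mathbf p-\mathbf q\|_1\le\min(M,1)+a\le4\sqrt{7a}+5a\le16\sqrt a.\qquad\square$$

## Appendix C. Additional Proofs for Concentration

### C.1 Proof of Theorem 6

Subtract $\ell(\boldsymbol\delta^x,x)$ from $\ell(\mathbf q,x)$. This affects neither the view nor strong properness. By Lemma 1, the new loss takes values in $[0,\Lambda]$ with $\Lambda=12\gamma\sqrt m$. Its entropy $H$ vanishes at every point mass.

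If $\mathbf u$ is uniform on $2^j$ points, then
$$H(\mathbf u)\ge\beta j/2.\tag{8}$$
This follows by induction on $j$. The distribution $\mathbf u$ is the midpoint of the uniform distributions on two disjoint halves of its support, and the gap in (1) is then at least $\beta/2$. Since $H\le\Lambda$ on $\Delta$, the first bound follows.

Now let $N=2^n$, and suppose the loss makes at most $n$ cell queries at every outcome. By Theorem 2, every $r_x$ equals $n$, and the view is that of a complete binary tree of depth $n$.

*The form of the entropy.* Apply Lemma 2. For $|S|\le1$, the function $\phi_S$ is linear. For $|S|\ge2$, let $v$ be the smallest node containing $S$, and let $v_0,v_1$ be its children. The set $S$ meets both children. So every vector in $W_S$ is constant on $v_0$, constant on $v_1$, and zero outside $v$. Collecting terms,
$$H(\mathbf p)=\text{linear}+\sum_v\psi_v\big(\mathbf p(v_0),\mathbf p(v_1)\big),$$
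with each $\psi_v$ homogeneous.

Move linear terms so that $\psi_v(1,0)=\psi_v(0,1)=0$. The remaining linear part then vanishes at every point mass, so it is zero. For $x\in v_0$ and $y\in v_1$, we now have $\psi_v(s,t)=H(s\boldsymbol\delta^x+t\boldsymbol\delta^y)$. Thus each $\psi_v$ is concave, nonnegative and Lipschitz.

For a non-root node $c$, let $\psi^c(s,t)$ be the function of its parent, with $s$ the mass of $c$ and $t$ the mass of its sibling. Define the slope $\rho_c=\lim_{s\downarrow0}\psi^c(s,1)/s$. Concavity and homogeneity give
$$\psi^c(s,t)\le\rho_c\,s\qquad\text{for all }s,t\ge0.\tag{9}$$

Fix a leaf $x$. Let $\mathrm{On}(x)$ be the $n$ non-root nodes that contain $x$, and let $\mathrm{Off}(x)$ be their $n$ siblings.

*Slopes on a path have a small sum.* For $\tau>0$, choose $\mathbf p\in\Delta$ of full support so that each node in $\mathrm{On}(x)$ has $\tau$ times the mass of its sibling. By the definition of $H$,
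$$H(\mathbf p+t\boldsymbol\delta^x)\le H(\mathbf p)+t\,\ell(\mathbf p,x)\le H(\mathbf p)+t\Lambda.$$
Taking the right derivative at $t=0$ gives $\sum_{c\in\mathrm{On}(x)}\partial_1^+\psi^c(\tau,1)\le\Lambda$. The right derivative of a continuous concave function is right-continuous. Letting $\tau\downarrow0$ therefore yields
$$\sum_{c\in\mathrm{On}(x)}\rho_c\le\Lambda.\tag{10}$$

*Slopes off a path have a large sum.* Let $j=\lfloor\log_2n\rfloor$. Take the $2^j$ nodes of $\mathrm{Off}(x)$ with the smallest slopes, choose one point from each, and let $\mathbf u$ be uniform on these points.

An internal node that does not contain $x$ contains at most one chosen point, so its term in $H(\mathbf u)$ is zero. For each internal node that does contain $x$, apply (9) to its child in $\mathrm{Off}(x)$. This bounds $H(\mathbf u)$ by the average of the chosen slopes. With (8), we get
$$\frac{\beta j}2\le H(\mathbf u)\le\frac1n\sum_{c\in\mathrm{Off}(x)}\rho_c.\tag{11}$$

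*Averaging.* For a uniformly random leaf $x$, each non-root node is as likely to lie in $\mathrm{On}(x)$ as in $\mathrm{Off}(x)$. Averaging (10) and (11) over $x$ therefore gives
$$12\gamma\sqrt m=\Lambda\ge\frac\beta2\,n\lfloor\log_2n\rfloor.\qquad\square$$
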